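\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{List recovery of randomly punctured codes\\ with a nonlinear polynomial encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lund and Potukuchi showed that any code of large distance, linear or not, can be randomly punctured to a code that is list recoverable from lists of size $\ell$, at the cost of a factor $\sqrt{\ell}$ in the rate. The known ways to avoid this cost use linearity. We show that over large fields it is enough for the encoder to be a polynomial. Suppose it has $k$ message variables and degree $d$, and that the field has at least $(\ell d)^{C\ell}$ elements for a suitable constant $C$. Then $O((k+\log\ell)\log\ell)$ random coordinates give nearly optimal output list size, for any fixed fraction of errors. When $k\ge\log\ell$ this is best possible for the class, up to a constant factor. If the output list size $L$ is allowed to be quasipolynomial in $\ell$, then over a correspondingly larger field $O(k+\log L)$ coordinates suffice.
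\end{abstract}

\section{Introduction}

List recovery, which goes back to Guruswami and Indyk~\cite{GI01}, asks how many codewords can be nearly consistent with a short list of candidate symbols at each coordinate. Lund and Potukuchi~\cite{LP20} proved that random puncturings of codes of large distance are list recoverable beyond the Johnson bound. Their theorem does not require the code to be linear, and it loses a factor of $\sqrt{\ell}$ in the rate to a birthday argument. For random linear and Reed--Solomon codes this loss has since been avoided, by arguments that rest on linear algebra. We ask whether it can also be avoided when the symbols of a codeword are \emph{nonlinear} polynomials in the message, and we show that it can.

Logarithms are natural unless a base is given.

\begin{definition}[List recoverability]
A code $\cC\subseteq\F_q^m$ is $(\rho,\ell,L)$-list recoverable if, whenever $A_1,\dots,A_m\subseteq\F_q$ have size at most $\ell$, at most $L$ codewords $c$ satisfy $c[i]\in A_i$ for at least $(1-\rho)m$ values of $i$.
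\end{definition}

\begin{definition}[Polynomial encoder]
Let $k,r,d$ be positive integers. A $(k,r,d)$-encoder is a polynomial $F\in\F_q[x_1,\dots,x_k,z_1,\dots,z_r]$ of total degree at most $d$. We write $f_x=F(x,\cdot)$. The code of $F$ is
\[
\cC=\{(f_x(s))_{s\in\F_q^r}~|~x\in\F_q^k\}.
\]
\end{definition}

Reed--Solomon and Reed--Muller codes come from encoders that are linear in $x$. Nonlinear examples include bilinear forms of bounded rank, sums of a bounded number of powers of linear forms, and the polynomials computed by a fixed arithmetic circuit as $k$ of its constants vary.

For $S\subseteq\F_q^r$, the \emph{puncturing} $\cC_S$ is obtained by keeping only the coordinates in $S$. A \emph{random puncturing of length $m$}, where $m\le q^r$, is one in which $S$ is a uniformly random set of size $m$. Our main result bounds the length that is needed in terms of the number of message variables.

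\begin{theorem}\label{thm:simple}
Let $0\le\rho<1$, $0<\alpha\le1$ and $\ell\ge1$. Put $\gamma=\alpha(1-\rho)$, $L=\lfloor(1+\alpha)\ell/(1-\rho)\rfloor$ and $N=L+1$. Let $\cC$ be the code of a $(k,r,d)$-encoder over $\F_q$, and suppose that
\begin{itemize}
\item $q\ge(4Nd)^{4N/\gamma}$, and
\item $m\ge2000\,\gamma^{-1}(k+\log N)\log N$.
\end{itemize}
Then a random puncturing of $\cC$ of length $m$ is $(\rho,\ell,L)$-list recoverable with probability at least $1-2^{-m}$.
\end{theorem}

The output list size is nearly optimal, because lists of size $\ell$ can be fitted to about $\ell/(1-\rho)$ arbitrary codewords. For fixed $\rho$ and $\alpha$, and $k\ge\log\ell$, the length $O(k\log\ell)$ is optimal up to a constant factor, already for Reed--Solomon codes (Section~\ref{sec:upper}).

For a concrete case, take $\rho=0$ and $\alpha=1$, and let the codewords be the functions $(u,v)\mapsto u^{T}Mv$, where $M$ is an $a\times a$ matrix of rank at most $b$. Writing $M$ as a product of two factors gives an encoder with $k=2ab$ and $d=4$. So for $ab\ge\log\ell$, over any field that is large in terms of $\ell$ alone, a random puncturing of rate $\Omega(1/\log\ell)$ is $(0,\ell,2\ell)$-list recoverable. The theorem of~\cite{LP20} gives rate $\Omega(1/(\sqrt{\ell}\log q))$. Theorems about linear codes can be applied to the span of this code, but they then need at least $a^2$ coordinates.

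Lund and Potukuchi remark that their argument gains nothing if the output list is allowed to be larger. For polynomial encoders there is a gain, and eventually the rate does not depend on $\ell$ at all.

\begin{theorem}\label{thm:large}
For all $0\le\rho<1$ and $0<\alpha\le1$ there is a constant $C$ with the following property. Let $\ell\ge C$ and $L\ge\ell^{1+\alpha}$ be integers. Let $\cC$ be the code of a $(k,r,d)$-encoder over $\F_q$, and suppose that
\[
q\ge(Ld)^{CL}\qquad\text{and}\qquad m\ge C\,(k+\log L)\,\frac{\log\log L}{\log\log L-\log\log\ell}.
\]
Then a random puncturing of $\cC$ of length $m$ is $(\rho,\ell,L)$-list recoverable with probability at least $1-2^{-m}$.
\end{theorem}

Both theorems hold in every characteristic and for every $F$. For fixed list sizes, the field size is polynomial in $d$ and has no further dependence on $k$ or $r$. It is exponential in the list sizes, however, while~\cite{LP20} needs only $q=\Omega(\ell d)$. Our theorems therefore do not contain theirs.

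\section{Background}

The results on random puncturing fall into two groups. Those in the first group apply to every code of large distance. For list decoding they are due to Rudra and Wootters~\cite{RW14} and to Ferber, Kwan and Sauermann~\cite{FKS22}. For list recovery there is the theorem of~\cite{LP20}. It says that, for fixed $\alpha$ and $\rho<1-(1+\alpha)^{-1/2}$, a code of relative distance $1-c/\ell$ with $c$ small stays $(\rho,\ell,(1+\alpha)\ell)$-list recoverable on $O(\sqrt{\ell}\log|\cC|)$ random coordinates. The proof samples about $\sqrt{\ell}$ codewords from an oversized output list, observes that they collide on many coordinates, and takes a union bound over such samples. Smaller samples need not collide often.

The results in the second group are sharper, and concern linear codes. Reed--Solomon codes with random evaluation points attain list decoding capacity~\cite{BGM23,GZ23,AGL24}. Their list recovery was studied in~\cite{GLSTW24,GST21}. Brakensiek, Chen, Dhar and Zhang~\cite{BCDZ26} used Brascamp--Lieb inequalities to prove that, over large fields, they and random linear codes are list recoverable near capacity with $L$ polynomial in $\ell$. For those codes this is stronger than Theorem~\ref{thm:large}. Hair and Sahai~\cite{HS26} obtained the output list size of Theorem~\ref{thm:simple} for random linear codes of fixed dimension and length $O(\log\ell\log\log\ell)$, over large prime fields. Brakensiek, Dhar and Gopi~\cite{BDG24} allow the columns of the generator matrix to range over a variety, but their codes are still linear in the message.

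In these proofs, a pattern of agreements among codewords is a system of linear equations in the messages. On the other hand, Heintz and Schnorr~\cite{HS80} showed long ago that $O(k)$ random points distinguish any \emph{two} members of a $k$-parameter polynomial family, whether or not it is linear. This suggests the question that we answer.

\medskip
\textbf{Question:} \textit{Does list recovery beyond the birthday bound require a linear encoder, or only a polynomial one with few message variables?}
\medskip

The closest precedents for our proof are the arguments of Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n}~\cite{MPS08}, of Guo, Li, Shangguan, Tamo and Wootters~\cite{GLSTW24}, and of Hair and Sahai~\cite{HS26}. They divide the coordinates into groups whose agreements each connect a set of codewords, make the coordinates within a group equal, and conclude that a determinant is nonzero. We take from them the idea of making coordinates equal. We also take from~\cite{HS26} the choice of a densest subset in Section~\ref{sec:large}. In our setting there is no determinant, and we replace it by a compactness argument.

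\subsection{Comparison of rates}

Fix $\rho$ and $\alpha$. Suppose that $|\cC|=q^{\Omega(k)}$, that $k\ge\log L$, and that $q$ is large enough for each of the theorems. The Johnson bound applies only at rates $O(1/\ell)$, and~\cite{LP20} reaches rate $\Omega(1/(\sqrt{\ell}\log q))$ for small $\rho$. For every $\rho<1$, we obtain
\begin{itemize}
\item rate $\Omega(1/\log\ell)$ with $L=(1+\alpha)\ell/(1-\rho)$,
\item rate $\Omega(1/\log\log\ell)$ with $L=\ell^{1+\alpha}$, and
\item rate $\Omega(1)$ with $L=\exp((\log\ell)^{1+\alpha})$.
\end{itemize}

\subsection{Expander graphs from nonlinear codes}

Following~\cite{LP20}, join each $c\in\cC$ to the $m$ pairs $(s,c[s])$ with $s\in S$. For $\cD\subseteq\cC$, write $\cD[s]=\{c[s]~|~c\in\cD\}$, so that $\cD$ has $\sum_{s\in S}|\cD[s]|$ neighbors. Theorem~\ref{thm:main} below says that all sets of at most $N$ codewords expand almost losslessly, with degree $O((k+\log N)\log N)$. Since $N$ must be smaller than $\log q$, this does not bear on the question of Guruswami considered in~\cite{LP20}, where $N=\Omega(q)$.

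\section{Proof of Theorem~\ref{thm:simple}}

We prove the following statement about expansion, and deduce Theorem~\ref{thm:simple} at the end of the section.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $0<\epsilon<1$, and let $\cC$ be the code of a $(k,r,d)$-encoder over $\F_q$. Suppose that $q\ge(4Nd)^{2N/\epsilon}$ and $1000\,\epsilon^{-1}(k+\log N)\log N\le m\le q^r$. For a uniformly random $S\subseteq\F_q^r$ of size $m$, with probability at least $1-2^{-m}$, every $\cD\subseteq\cC$ with $|\cD|\le N$ satisfies
\[
\sum_{s\in S}|\cD[s]|\ge(1-\epsilon)\,m\,|\cD|.
\]
\end{theorem}

\subsection{Outline of the argument}

Suppose that some pattern of agreements occurs for almost every choice of evaluation points. Divide the points into groups, and move all the points of a group to a single location. The codewords that realize the pattern move as well, and they may merge or go off to infinity. After translating and rescaling, they have a limit in which they are not all equal. The limiting polynomials need not be codewords, but their differences lie in a family of dimension at most $2k+1$. Hence a nonzero difference vanishes at no more than $2k$ of the locations, if these are in general position.

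What we gain is transitivity. If $u$ agrees with $v$ at one point of a group, and $v$ agrees with $w$ at another, then in the limit $u$ agrees with $w$. When each coordinate has many collisions, an entropy count shows that about $\log N$ coordinates chain together a large share of the colliding pairs. With $O(k+\log N)$ groups of this size, some nonzero difference has too many zeros.

\subsection{Agreement patterns}

Fix the encoder $F$, and let $\K$ be the algebraic closure of $\F_q$. A \emph{pattern} on a finite set $W$ is a finite family $\Pi=(\Pi_i)_{i\in I}$ of partitions of $W$. We write $\Pi_i(w)$ for the class of $w$, and $|\Pi_i|$ for the number of classes. The pattern of a set $\cD\subseteq\cC$ at points $s_1,\dots,s_m$ is the one in which $\Pi_i$ groups the codewords by their symbol at $s_i$.

\begin{definition}
A tuple $(s_i)_{i\in I}\in(\K^r)^I$ \emph{realizes} $\Pi$ if there are $x_w\in\K^k$, for $w\in W$, such that the polynomials $f_{x_w}$ are distinct and
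\begin{equation}\label{eq:realize}
f_{x_u}(s_i)=f_{x_v}(s_i)\qquad\text{whenever }\Pi_i(u)=\Pi_i(v).
\end{equation}
The pattern is \emph{generic} if the tuples that realize it are Zariski dense in $(\K^r)^I$.
\end{definition}

A generic pattern remains generic if we restrict it to a subset of $W$ or refine its partitions.

We first show that a random puncturing has only nearly generic patterns. We use three standard facts. If an affine variety is cut out by at most $h$ equations of degree at most $d$, then the degrees of its irreducible components sum to at most $d^h$~\cite{Hei83}. Taking the closure of a coordinate projection does not increase degree~\cite{Hei83}. An irreducible variety $Z\subseteq\K^M$ contains at most $\deg(Z)\,q^{\dim Z}$ points of $\F_q^M$~\cite{CM06}.

\begin{lemma}\label{lem:count}
Let $N\ge2$, $0<\eta<1$ and $q\ge(4Nd)^{N/\eta}$. Let $s_1,\dots,s_m$ be uniformly random distinct points of $\F_q^r$. With probability at least $1-2^{-m}$, the following holds for every nonempty $\cD\subseteq\cC$ with $|\cD|\le N$. If $(\Pi_i)_{i\in[m]}$ is the pattern of $\cD$, then $(\Pi_i)_{i\in I}$ is generic for some $I\subseteq[m]$ with $|I|\ge(1-\eta)m$.
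\end{lemma}

\begin{proof}
Let $n\le N$, and fix a pattern $(\Pi_i)_{i\in[m]}$ on $[n]$ for which there is no such $I$. The conditions~\eqref{eq:realize} define a variety in $\K^{kn}\times\K^{rm}$, using at most $nm$ equations of degree at most $d$. The condition that the $f_{x_w}$ be distinct defines an open set $\Omega$. Let $E_1,E_2,\dots$ be the irreducible components of the variety that meet $\Omega$, and let $Z_j$ be the closure of the projection of $E_j$ to $\K^{rm}$. Every realizing tuple lies in some $Z_j$, and $\sum_j\deg Z_j\le d^{nm}$.

Suppose that some $Z_j$ has codimension at most $\eta m$. Among the $rm$ coordinate functions, choose a transcendence basis of the function field of $Z_j$. It omits at most $\eta m$ of them. Let $I$ be the set of $i$ such that all $r$ coordinates of $s_i$ belong to the basis. Then $|I|\ge(1-\eta)m$, and $E_j$ has dense image in $(\K^r)^I$. So does its dense subset $E_j\cap\Omega$. Thus $(\Pi_i)_{i\in I}$ is generic, contrary to our choice.

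It follows that at most $d^{nm}q^{rm-\eta m}$ tuples in $\F_q^{rm}$ realize the pattern. There are at most $n^{nm}$ patterns on $[n]$. The number of tuples of distinct points is at least $q^{rm}m!/m^m\ge e^{-m}q^{rm}$. Hence the probability of failure is at most
\[
e^mq^{-\eta m}\sum_{n\le N}(nd)^{nm}\le2e^mq^{-\eta m}(Nd)^{Nm}\le2(e/16)^m\le2^{-m}.\qedhere
\]
\end{proof}

\subsection{Merging evaluation points}

For partitions $\cP$ and $\cQ$, let $\cP\vee\cQ$ be the finest partition that both of them refine. For $J\subseteq I$, put $\Pi_J=\bigvee_{i\in J}\Pi_i$, where $\Pi_\emptyset$ is the partition into singletons. A partition \emph{joins} two elements if they lie in the same class, and \emph{separates} them otherwise.

The next lemma is the only property of generic patterns that we need, apart from closure under restriction and refinement.

\begin{lemma}\label{lem:merge}
Let $\Pi$ be a generic pattern on $W$, with $|W|\ge2$, and let $J_1,\dots,J_B\subseteq I$ be disjoint. There is a partition $\cR$ of $W$, with at least two classes, such that any two elements separated by $\cR$ are joined by $\cR\vee\Pi_{J_b}$ for at most $2k$ values of $b$.
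\end{lemma}

\begin{proof}
Let $V$ be the space of polynomials in $\K[z_1,\dots,z_r]$ of degree at most $d$. Let $Y\subseteq V$ be the Zariski closure of
\[
\{\lambda(f_x-f_{x'})~|~\lambda\in\K,\ x,x'\in\K^k\}.
\]
This is a cone of dimension at most $2k+1$, so its projectivization $\mathbb{P}(Y)$ has dimension at most $2k$.

We begin with the dimension count of Heintz and Schnorr. The zero set of a nonzero polynomial has dimension at most $r-1$. Hence the set of $([y],\tau_1,\dots,\tau_{2k+1})\in\mathbb{P}(Y)\times(\K^r)^{2k+1}$ with $y(\tau_j)=0$ for all $j$ has dimension at most
\[
2k+(r-1)(2k+1)<r(2k+1).
\]
Its projection to $(\K^r)^{2k+1}$ therefore lies in a proper closed subset. By avoiding finitely many proper closed subsets of $(\K^r)^B$, we can choose $\sigma_1,\dots,\sigma_B\in\K^r$ such that every nonzero $y\in Y$ vanishes at $\sigma_b$ for at most $2k$ values of $b$.

Fix $w_0\in W$, and let $\mathbb{P}$ be the projective space of nonzero tuples $(y_w)_{w\in W}\in V^W$ with $y_{w_0}=0$. Consider the subset of $\mathbb{P}\times(\K^r)^I$ defined by
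\begin{align*}
y_u-y_v&\in Y&&\text{for all }u,v\in W,\\
y_u(s_i)&=y_v(s_i)&&\text{whenever }\Pi_i(u)=\Pi_i(v).
\end{align*}
It is closed, since $Y$ is a closed cone. By the main theorem of elimination theory (see~\cite{Sha13}), its projection to $(\K^r)^I$ is closed. The projection contains every tuple that realizes $\Pi$, as we see by taking $y_w=f_{x_w}-f_{x_{w_0}}$. Since $\Pi$ is generic, the projection is all of $(\K^r)^I$.

In particular, there is a solution $(y_w)$ for a tuple in which $s_i=\sigma_b$ for all $b$ and all $i\in J_b$. Let $\cR$ join $u$ and $v$ exactly when $y_u=y_v$. It has at least two classes, because $y_{w_0}=0$ and the tuple is nonzero. The function $w\mapsto y_w(\sigma_b)$ is constant on the classes of $\cR$, and on those of $\Pi_i$ for each $i\in J_b$. So it is constant on the classes of $\cR\vee\Pi_{J_b}$. If this partition joins $u$ and $v$ while $\cR$ separates them, then $y_u-y_v$ is a nonzero element of $Y$ that vanishes at $\sigma_b$. This happens for at most $2k$ values of $b$.
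\end{proof}

The partition $\cR$ depends on the groups $J_b$. We next find a single partition that works against a random group. From now on, put
\[
B=10k+2\lceil\log_2N\rceil\le10(k+\log N).
\]

\begin{lemma}\label{lem:random}
Let $\Pi$ be a generic pattern on $W$, with $2\le|W|\le N$, and let $t$ be a positive integer with $|I|\ge8Bt$. Let $i_1,\dots,i_t$ be independent uniform elements of $I$. There is a fixed partition $\cP$ of $W$, with at least two classes, such that any two elements separated by $\cP$ are joined by $\cP\vee\Pi_{i_1}\vee\dots\vee\Pi_{i_t}$ with probability at most $2/3$.
\end{lemma}

\begin{proof}
Let $J$ contain each element of $I$ independently with probability $1/B$. Let $\cP_0$ be the partition into singletons. Suppose that $\cP_a$ separates some $u_a$ and $v_a$ that are joined by $\cP_a\vee\Pi_J$ with probability more than $1/2$. Then merge their two classes to obtain $\cP_{a+1}$. Let $\cP$ be the partition at which this process stops.

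Suppose for contradiction that $\cP$ has only one class. Assign each element of $I$ independently and uniformly to one of $J_1,\dots,J_B$, so that each $J_b$ has the distribution of $J$. Fix a step $a$, and let $E_b$ be the event that $\cP_a\vee\Pi_{J_b}$ separates $u_a$ and $v_a$. For every $T\subseteq[B]$,
\[
\Pr\Big(\bigcap_{b\in T}E_b\Big)\le2^{-|T|}.
\]
To see this, fix $b\in T$. The indicator of $E_b$ is a decreasing function of $J_b$. The conditional probability of the other events given $J_b$ is an increasing function of $J_b$, because enlarging $J_b$ only takes elements away from the other groups. The two functions are negatively correlated by Harris's inequality~\cite{Har60}, and the bound follows by induction on $|T|$.

Thus the probability that $u_a$ and $v_a$ are joined for at most $2k$ values of $b$ is at most
\[
\binom{B}{2k}2^{2k-B}\le16^{2k}\Big(\frac9{16}\Big)^{B}\le\frac1N.
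\]
Here we used $\binom Bj\le8^j(9/8)^B$, $16(9/16)^5<1$ and $(9/16)^2<1/2$. There are fewer than $N$ steps. So we can fix $J_1,\dots,J_B$ such that, for every $a$, the partition $\cP_a\vee\Pi_{J_b}$ joins $u_a$ and $v_a$ for more than $2k$ values of $b$.

Let $\cR$ be given by Lemma~\ref{lem:merge} for these groups. If $\cP_a$ refines $\cR$, then $\cR\vee\Pi_{J_b}$ joins $u_a$ and $v_a$ for more than $2k$ values of $b$. Hence $\cR$ joins them, and $\cP_{a+1}$ refines $\cR$. By induction $\cP$ refines $\cR$, which is impossible as $\cR$ has at least two classes. So $\cP$ has at least two classes.

Finally, let $\cP$ separate $u$ and $v$. Let $p_j$ be the probability that $\cP\vee\Pi_{J'}$ joins them, for a uniformly random $J'\subseteq I$ of size $j$. This is nondecreasing in $j$, and the probability in the statement is at most $p_t$. Since the process stopped, $p_t\Pr(|J|\ge t)\le1/2$. The mean of $|J|$ is $\mu\ge8t$, so Chebyshev's inequality gives $\Pr(|J|<t)\le\mu/(7\mu/8)^2\le1/4$. Therefore $p_t\le2/3$.
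\end{proof}

\subsection{Counting collisions}

For a partition $\cQ$ of $W$, let $H(\cQ)$ be the entropy of the class of a uniformly random element of $W$. Conditional entropies are defined in the same way.

\begin{proposition}\label{prop:collisions}
Every generic pattern on a set of $n$ elements, $1\le n\le N$, satisfies
\[
\sum_{i\in I}(n-|\Pi_i|)\le48Bn\log n.
\]
\end{proposition}

\begin{proof}
This is immediate if $|I|<8B$. Otherwise put $t=\lfloor|I|/(8B)\rfloor$, so that $|I|\le16Bt$. It is enough to show that, for uniform $i\in I$,
\begin{equation}\label{eq:induct}
\E_i\big[n-|\Pi_i|\big]\le\frac3t\,n\log n.
\end{equation}
We use induction on $n$. Both sides vanish when $n=1$. For $n\ge2$, take $\cP$ from Lemma~\ref{lem:random}. Choose $i\in I$ and $X\in W$ uniformly, and then $X'\in\Pi_i(X)$ uniformly. Let $\delta$ be the probability that $\cP$ separates $X$ and $X'$.

Let $\cQ_0=\cP$ and $\cQ_j=\cQ_{j-1}\vee\Pi_{i_j}$, where $i_1,\dots,i_t$ are independent and uniform. Since both $\cQ_{j-1}$ and $\Pi_{i_j}$ refine $\cQ_j$,
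\[
H(\cQ_{j-1})-H(\cQ_j)=H(\cQ_{j-1}\mid\cQ_j)\ge H(\cQ_{j-1}\mid\Pi_{i_j}).
\]
By the inequality $\log(1/p)\ge1-p$, the entropy of a random variable is at least the probability that two independent copies of it differ. So the right side is at least the probability that $\cQ_{j-1}$ separates $X$ and $X'$, when these are drawn with $i=i_j$. The triple $(i_j,X,X')$ is independent of $\cQ_{j-1}$. By Lemma~\ref{lem:random}, a pair separated by $\cP$ is separated by $\cQ_{j-1}$ with probability at least $1/3$. Each of the $t$ steps thus lowers the expected entropy by at least $\delta/3$, and so
\[
\delta\le3H(\cP)/t.
\]

Now $n-|\Pi_i|$ is the sum of $1/|\Pi_i(u)|$ over the ordered pairs $(u,v)$ of distinct elements joined by $\Pi_i$. The pairs separated by $\cP$ contribute $n\delta$ on average over $i$. The pairs inside a class $P$ of $\cP$ contribute at most the corresponding sum for the pattern restricted to $P$, since restriction only makes classes smaller. That pattern is generic, and $|P|<n$. By induction,
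\[
\E_i\big[n-|\Pi_i|\big]\le\frac3t\Big(nH(\cP)+\sum_{P\in\cP}|P|\log|P|\Big)=\frac3t\,n\log n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:count} with $\eta=\epsilon/2$, and assume that its conclusion holds. Let $\cD$ have size $n$, where $1\le n\le N$. Proposition~\ref{prop:collisions} handles the coordinates in $I$, and each remaining coordinate loses at most $n$. Hence
\[
\sum_{s\in S}(n-|\cD[s]|)\le48Bn\log N+\frac{\epsilon mn}2\le\epsilon mn.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Apply Theorem~\ref{thm:main} with $\epsilon=\gamma/2$. If $\cC_S$ is not $(\rho,\ell,L)$-list recoverable, then there are lists and a set $\cD$ of $N$ codewords, each of which misses the lists at most $\rho m$ times. Since $\ell<(1-\rho)N/(1+\alpha)$,
\[
\sum_{s\in S}|\cD[s]|\le\ell m+\rho mN<\Big(1-\frac{\gamma}{1+\alpha}\Big)mN\le(1-\epsilon)mN.
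\]
By Theorem~\ref{thm:main}, this happens with probability at most $2^{-m}$.
\end{proof}

For fixed $k$ and $\epsilon$, the length in Theorem~\ref{thm:main} can be lowered from $O(\log^2N)$ to $O(\log N\log\log(4N))$ by using~\cite[Lemma 3.1]{HS26}. That lemma says that for all $\beta>0$ and $h\ge1$ there is a $c$ with the following property. If $M\ge c\log n\log\log(4n)$ matchings on $n\ge2$ vertices have at least $\beta Mn$ edges in total, then some set of at least two vertices carries $h$ spanning trees, no two of which use the same matching. Given a set $\cD$ that fails to expand, pair up elements within the classes of each $\Pi_i$, $i\in I$. The lemma applies with $\beta=\epsilon/4$ and $h=2k+1$, and its conclusion contradicts Lemma~\ref{lem:merge}.

\section{Proof of Theorem~\ref{thm:large}}\label{sec:large}

When $L$ is much larger than $\ell$, the classes of the pattern are large, and far fewer coordinates are needed to chain the codewords together. We show this by following the class of one element as it grows.

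\begin{proposition}\label{prop:large}
For all $\epsilon_0,\theta\in(0,1)$ there is a constant $C_0$ with the following property. Let $\Pi$ be a generic pattern on a set $W$ of size $N\ge3$. Suppose that at most $\ell$ classes of each $\Pi_i$ are marked, and that every element lies in a marked class for at least $\epsilon_0|I|$ values of $i$. If $0<\zeta\le1-\theta$ and $\ell/\epsilon_0\le N^{\zeta}$, then
\[
|I|<C_0B\Big(1+\frac{\log\log N}{\log(1/\zeta)}\Big).
\]
\end{proposition}

\begin{proof}
We may assume that $I$ is nonempty. Put $\epsilon=\lceil\epsilon_0|I|\rceil/|I|$. For each $w$, choose exactly $\epsilon|I|$ indices $i$ for which $\Pi_i(w)$ is marked, and call these pairs $(w,i)$ \emph{active}. Refine each $\Pi_i$ by making $w$ a singleton whenever $(w,i)$ is not active. The pattern is still generic. For nonempty $K\subseteq W$, define
\[
\Phi(K)=\E_i\sum_{w\in K}\log|\Pi_i(w)\cap K|.
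\]
Let $n_i$ be the number of elements active at $i$. They lie in at most $\ell$ classes, and $\E_i[n_i]=\epsilon N$. Using the convexity of $x\log x$ twice,
\[
\Phi(W)\ge\E_i\big[n_i\log(n_i/\ell)\big]\ge\epsilon N\log(\epsilon N/\ell)\ge\epsilon(1-\zeta)N\log N.
\]
Choose $U\subseteq W$, of size $n\ge2$, to maximize $\beta=\Phi(U)/(n\log n)$. Then $\beta\ge\epsilon(1-\zeta)\ge\epsilon_0\theta$, and
\begin{equation}\label{eq:densest}
\Phi(K)\le\beta|K|\log|K|\qquad\text{for every nonempty }K\subseteq U.
\end{equation}
From now on we restrict the pattern to $U$.

By~\eqref{eq:densest}, deleting an element $w$ from $U$ lowers $\Phi$ by at least $\beta\log n$. An index $i$ contributes nothing to this decrease if $(w,i)$ is not active. Otherwise it contributes $a\log a-(a-1)\log(a-1)\le\log a+1$, where $a=|\Pi_i(w)|$. Hence
\begin{equation}\label{eq:degree}
\E_i\log|\Pi_i(w)|\ge\beta\log n-\epsilon\qquad\text{for every }w\in U.
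\end{equation}

For nonempty $K\subseteq U$, put $z(K)=\log(n/|K|)$, and let $K_i$ be the union of the classes of $\Pi_i$ that meet $K$. Put $\lambda=(1-\theta)^{-1/2}$ and $p_0=\epsilon_0(1-1/\lambda)$. The first claim says that small sets grow very quickly.

\begin{claim}\label{claim:small}
For uniform $i\in I$, with probability at least $p_0$,
\[
z(K_i)\le\sqrt{\zeta}\,z(K)+\lambda\log(e/\epsilon_0).
\]
\end{claim}

\begin{proof}
For $(w,i)\in K\times I$, let $g(w,i)=|\Pi_i(w)|/|\Pi_i(w)\cap K|$. By~\eqref{eq:densest} and~\eqref{eq:degree}, the average of $\log g$ over $K\times I$ is at least $\beta z(K)-\epsilon$. The active pairs form exactly an $\epsilon$ fraction of $K\times I$, and $\log g=0$ on the others. Writing $\E^*$ for the average over the active pairs in $K\times I$, we get
\[
\E^*\log g\ge(1-\zeta)z(K)-1.
\]
For each $i$ we have $\sum_{w\in K}g(w,i)=|K_i|$, so $\E^*\big[g\,|K|/|K_i|\big]\le1/\epsilon$. Jensen's inequality gives $\E^*[\log g-z(K)+z(K_i)]\le\log(1/\epsilon)$. Together these yield
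\[
\E^*z(K_i)\le\zeta z(K)+\log(e/\epsilon_0).
\]
By Markov's inequality, $z(K_i)$ is at most $\lambda$ times this bound for at least a $1-1/\lambda$ fraction of the active pairs. So the same holds for at least a $p_0$ fraction of all $i$. It remains to note that $\lambda\zeta\le\sqrt{\zeta}$.
\end{proof}

Put $z_0=1+\lambda\log(e/\epsilon_0)/(1-1/\lambda)$. The second claim says that sets of constant density keep growing.

\begin{claim}\label{claim:dense}
There is $c=c(\epsilon_0,\theta)>0$ such that $\E_i|K_i\setminus K|\ge cn$ whenever $e^{-z_0}n\le|K|\le n/2$.
\end{claim}

\begin{proof}
Let $\cQ=\{K,U\setminus K\}$. By~\eqref{eq:densest},
\[
\E_iH(\cQ\mid\Pi_i)=\frac{\Phi(U)-\Phi(K)-\Phi(U\setminus K)}{n}\ge\beta H(\cQ)\ge\epsilon_0\theta e^{-z_0}\log2.
\]
Put $\delta_i=|K_i\setminus K|/n$. Once we know the $\Pi_i$-class of an element, its $\cQ$-class is determined by whether it lies in $K_i\setminus K$. So $H(\cQ\mid\Pi_i)$ is at most the entropy of a bit with mean $\delta_i$, which is at most $2\sqrt{\delta_i}$. The claim follows from $\E_i\delta_i\ge(\E_i\sqrt{\delta_i})^2$.
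\end{proof}

Fix $w\in U$, and let $i_1,i_2,\dots$ be independent and uniform. Start from $K=\{w\}$, and at step $j$ replace $K$ by $K_{i_j}$. After $j$ steps, $K$ lies in the class of $w$ in $\Pi_{i_1}\vee\dots\vee\Pi_{i_j}$. The value $z(K)$ is initially at most $\log N$, and never increases. Put $h=\lceil2\log\log N/\log(1/\zeta)\rceil$. Once the event in Claim~\ref{claim:small} has occurred $h$ times, we have
\[
z(K)\le\zeta^{h/2}\log N+\frac{\lambda\log(e/\epsilon_0)}{1-\sqrt\zeta}\le z_0.
\]
This takes at most $h/p_0$ steps in expectation. By Claim~\ref{claim:dense}, each further step raises $|K|/n$ by at least $c$ in expectation until $|K|>n/2$. As $|K|/n\le1$, this takes at most $1/c$ more steps in expectation.

Let $t=\lceil10(h/p_0+1/c)\rceil$. By Markov's inequality, each $w\in U$ lies in a class of $\Pi_{i_1}\vee\dots\vee\Pi_{i_t}$ of size more than $n/2$ with probability at least $9/10$. There is at most one such class, so any two elements of $U$ are joined with probability at least $4/5$. By Lemma~\ref{lem:random} we must have $|I|<8Bt$, which proves the proposition.
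\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Put $N=L$ and $\eta=\epsilon_0=(1-\rho)/2$. For $C$ large, Lemma~\ref{lem:count} applies, and we assume that its conclusion holds. If list recovery fails, take a set $\cD$ of $L$ codewords that each agree with the lists on at least $(1-\rho)m$ coordinates. Let $I$ be given by the lemma, so that $|I|\ge m/2$. Mark a class of $\Pi_i$ if its common symbol is in the $i$th list. Each codeword of $\cD$ is in a marked class for at least $(1-\rho-\eta)m\ge\epsilon_0|I|$ indices in $I$.

Put $\zeta=(\log\ell/\log L)^{1/2}$ and $\theta=1-(1+\alpha)^{-1/2}$, so that $\zeta\le1-\theta$. When $\ell$ is large in terms of $\rho$ and $\alpha$,
\[
\log(\ell/\epsilon_0)\le\sqrt{1+\alpha}\,\log\ell\le\zeta^{-1}\log\ell=\zeta\log L.
\]
Proposition~\ref{prop:large} now gives
\[
\frac m2<10\,C_0(k+\log L)\Big(1+\frac{2\log\log L}{\log\log L-\log\log\ell}\Big).
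\]
For $\ell\ge3$ and $C\ge60C_0$, this contradicts the assumption on $m$.
\end{proof}

\section{Upper bound on the rate}\label{sec:upper}

We recall why the factor $\log\ell$ in Theorem~\ref{thm:simple} cannot be removed. The construction is not new; versions of it appear in~\cite{MPS08,LP20,LS25,HS26}. We include the proof in order to show the dependence on $k$.

\begin{proposition}
Let $k,T,h\ge2$ be integers, $\ell=T^{h-1}$ and $q\ge T^{2h}$. Let $\cC$ be the Reed--Solomon code with encoder $F=\sum_{j=1}^kx_jz^{j-1}$. If $k\le|S|\le(k-1)h$, then $\cC_S$ is not $(0,\ell,T\ell-1)$-list recoverable.
\end{proposition}

\begin{proof}
Cover $S$ by sets $S_1,\dots,S_h$ of size at most $k-1$. Let $g_j$ be a nonzero polynomial of degree less than $k$ that vanishes on $S_j$. Put $\cD_0=\{0\}$ and $\cD_j=\cD_{j-1}+\Lambda_jg_j$, where $\Lambda_j\subseteq\F_q$ has size $T$. We can choose the elements of $\Lambda_j$ one at a time so that $|\cD_j|=T^j$, since each must avoid at most $(T-1)|\cD_{j-1}|^2<q$ values. At a point of $S_j$ the coefficient of $g_j$ does not affect the value, so the $T\ell$ polynomials in $\cD_h$ take at most $\ell$ values there. They remain distinct on $S$, because $|S|\ge k$.
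\end{proof}

Taking a fixed $T>(1+\alpha)/(1-\rho)$ shows that, for $k\ge2$ and infinitely many $\ell$, the conclusion of Theorem~\ref{thm:simple} can fail at some length of order $k\log\ell$, however the coordinates are chosen.

\section{Open problems}

The main problem left open is whether the factor $\sqrt{\ell}$ is needed for arbitrary codes of large distance. Our proof moves one coordinate onto another, and an unstructured code gives no way to do this.

A second problem is the gap between Theorem~\ref{thm:large} and the linear case. The factor $\log\log\ell$ at polynomial list size comes from growing a class until it contains half of the codewords. We expect that it can be removed.

\begin{conjecture}
For all $0\le\rho<1$ and $\alpha>0$ there is a $C$ with the following property. If $\ell\ge C$, $m\ge Ck$, and $q$ is large enough in terms of $\ell$ and $d$, then a random puncturing of length $m$ of the code of any $(k,r,d)$-encoder is $(\rho,\ell,\ell^{1+\alpha})$-list recoverable with probability at least $1-2^{-m}$.
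\end{conjecture}

Finally, the large field is used only in Lemma~\ref{lem:count}, where we take a union bound over all patterns. It would be interesting to know whether Theorem~\ref{thm:simple} holds when $q$ is polynomial in both $\ell$ and $d$.

\end{document}
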